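# On the order of the Josephy–Halley method with least-norm steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Josephy–Halley method solves a generalized equation $0\in f(x)+F(x)$ through two linearized inclusions per iteration. Under metric regularity these may have many solutions, and some choice among them is known to converge cubically. We determine what happens under the choice that is standard for Newton's method, namely the shortest step. If $F$ has a convex graph and the space has modulus of convexity of power type $q$, the order is at least $2+1/q$, and this exponent is sharp. For inclusions $f(x)\in K$ in Euclidean spaces, cubic convergence is guaranteed if and only if the cone $K$ is polyhedral. The worst-case order is exactly $8/3$ for the second-order cone and exactly $5/2$ for the semidefinite cone of size at least three. With a suitable cone, a single quadratic mapping of the plane exhibits any order in $(5/2,3)$ on an open set of starting points. Measuring the corrector from the predictor restores cubic convergence in every Banach space.

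## 1 Introduction

Halley's method adds a second-order correction to the Newton step and thereby raises the order of convergence from two to three. Consider Banach spaces $X$ and $Y$, a smooth mapping $f:X\to Y$, a set-valued mapping $F:X\rightrightarrows Y$ with a closed graph, and the generalized equation
$$0\in f(x)+F(x).\tag{1}$$
For $x,u\in X$ define the affine models
$$L_x(z):=f(x)+f'(x)(z-x),\qquad H_{x,u}(z):=L_x(z)+\tfrac12f''(x)(u-x)(z-x),$$
and for an affine mapping $T$ put $\Sigma(T):=\{z\in X:0\in T(z)+F(z)\}$. Josephy's version of Newton's method [8] takes $x_{k+1}\in\Sigma(L_{x_k})$. Roubal and Valdman [15] introduced the *Josephy–Halley method*
$$u_{k+1}\in\Sigma(L_{x_k}),\qquad x_{k+1}\in\Sigma(H_{x_k,u_{k+1}}),\qquad k=0,1,2,\dots\tag{2}$$
They proved that, near a metrically regular solution and for Lipschitz continuous $f''$, some sequence satisfying (2) converges cubically. The proof of their local theorem selects the iterates by their distance to the unknown solution.

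An implementation needs another rule, because the sets in (2) are often large. The basic example is $F\equiv-K$ with a closed convex cone $K$, for which (1) reads $f(x)\in K$. Robinson [13] showed that Newton's method remains quadratically convergent for this problem if one takes the shortest admissible step; see also [6]. The same rule turns (2) into
$$\begin{cases}u_{k+1}=\operatorname{argmin}\{\|z-x_k\|:z\in\Sigma(L_{x_k})\},\\ x_{k+1}=\operatorname{argmin}\{\|z-x_k\|:z\in\Sigma(H_{x_k,u_{k+1}})\}.\end{cases}\tag{3}$$
We call (3) the *least-norm Josephy–Halley method*, and we ask whether it is still of third order.

In general it is not. In Euclidean spaces, under Robinson's constraint qualification, we obtain the following worst-case behavior.

| Cone $K$ | Convergence of (3) |
|---|---|
| polyhedral | always cubic |
| any non-polyhedral cone | order at least $5/2$, and not cubic for some $f$ |
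| second-order cone in $\mathbb R^m$, $m\ge3$ | order $8/3$, attained |
| semidefinite cone of size at least $3$ | order $5/2$, attained |

The loss has no counterpart for Newton's method. The Halley correction is accurate to third order only when the two steps agree to second order, and a nearest point need not depend on its set in a Lipschitz way.

Halley steps for a single equation in several unknowns were studied by Levin and Ben-Israel [11]. Norm-penalized predictors and correctors for ill-posed equations appear in Hettlich and Rundell [7] and Kaltenbacher [9]. The orders in [9] also depend on a convexity exponent of the space, but they concern Tikhonov steps under a source condition. Hölder dependence of a projection on a convex set is classical [1, 4], and our general upper bound uses the same midpoint argument. Slices of second-order and semidefinite cones are also known to differ in the semismoothness of their projections [2]; there the slice is fixed, while here it moves. To our knowledge, the order of (3) has not been determined before.

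The paper is organized as follows. Section 2 collects the tools. Section 3 proves the bound $2+1/q$ and shows that a different computable rule has the full order found in [15]. Section 4 establishes the table above. Section 5 gives a polynomial example, which also shows that $2+1/q$ cannot be improved.

## 2 Preliminaries

The closed ball with center $x$ and radius $r$ is denoted by $\mathbb B[x,r]$, and $T'$ is the linear part of an affine mapping $T$. For a closed convex cone $K$ in a Euclidean space, $K^\circ$ is its polar and $N_K(y)$ is its normal cone at $y$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between two positive constants.

The space $X$ has *modulus of convexity of power type* $q\ge2$ if there is $c_X>0$ such that
$$\|\tfrac12(a+b)\|\le1-c_X\|a-b\|^q\quad\text{for all }a,b\in\mathbb B[0,1].\tag{4}$$
Hilbert spaces satisfy (4) with $q=2$, and $\ell_q$ satisfies it with exponent $q$. In such a space each nonempty closed convex set has a unique point nearest to a given point.

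**Definition 2.1.** Fix $p\in(0,1]$. A solution $x^*$ of (1) is *regular* if $f$ is twice Fréchet differentiable near $x^*$, with $f''$ Hölder continuous of order $p$, and $G:=L_{x^*}+F$ is metrically regular around $(x^*,0)$. The latter means that $\operatorname{dist}(x,G^{-1}(y))$ is bounded by a constant multiple of $\operatorname{dist}(y,G(x))$ for $(x,y)$ near $(x^*,0)$.

For $F\equiv-K$, the Robinson–Ursescu theorem [5] identifies this metric regularity with Robinson's condition
$$0\in\operatorname{int}\big(f(x^*)+f'(x^*)X-K\big).$$
We use the following special case of the perturbation theorem [3, Theorem 2.3], also stated as [15, Theorem 2.1].

**Theorem 2.1.** *Let $x^*$ be a regular solution. There are $\kappa,r>0$ such that, for each continuous affine $T$ with $\|T(x^*)-f(x^*)\|\le r$ and $\|T'-f'(x^*)\|\le r$,*
$$\operatorname{dist}(z,\Sigma(T))\le\kappa\|y\|\quad\text{whenever }z\in\mathbb B[x^*,r],\ y\in T(z)+F(z),\ \|y\|\le r.$$
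*Moreover, all solutions sufficiently close to $x^*$ are regular.*

**Lemma 2.1.** *In Theorem 2.1, let $X$ and $Y$ be finite-dimensional Euclidean spaces and $F\equiv-K$. If $z$ is the projection of $x$ onto $\Sigma(T)$ and $\|z-x^*\|<r$, then there is $\lambda\in N_K(T(z))$ such that*
$$x-z=(T')^\top\lambda\quad\text{and}\quad\|\lambda\|\le\kappa\|x-z\|.$$

*Proof.* Assume $z\ne x$, since otherwise $\lambda=0$ works. For $z'$ near $z$, Theorem 2.1 gives
$$\|z'-x\|+\kappa\operatorname{dist}(T(z'),K)\ge\|z'-x\|+\operatorname{dist}(z',\Sigma(T))\ge\|z-x\|.$$
Hence $z$ minimizes the convex function on the left. The subdifferential of $\operatorname{dist}(\cdot,K)$ at $T(z)$ is $N_K(T(z))\cap\mathbb B[0,1]$, so the optimality condition yields $\lambda$. ∎

**Remark 2.1.** Let $F\equiv-K$, $x^*=0$ and $f(0)=0$. By homogeneity, both estimates then hold for every affine $T$ with $\|T'-f'(0)\|\le r$, without any restriction on the size of $z$, $y$ or $T(0)$.

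We also need a theorem of Klee [10].

**Theorem 2.2.** *A compact convex set of finite dimension at least two is a polytope if all its two-dimensional sections through a given relative interior point are polygons.*

## 3 Local convergence of the least-norm Josephy–Halley method

Along with (3), we consider sequences satisfying (2) and
$$\begin{cases}\|u_{k+1}-x_k\|\le2\operatorname{dist}(x_k,\Sigma(L_{x_k})),\\ \|x_{k+1}-u_{k+1}\|\le2\operatorname{dist}(u_{k+1},\Sigma(H_{x_k,u_{k+1}})).\end{cases}\tag{5}$$
Here the corrector is measured from the predictor. This idea is borrowed from second-order corrections in sequential quadratic programming [12].

**Lemma 3.1.** *Let $x^*$ be a regular solution. There are $c,\gamma>0$ such that each $x\in\mathbb B[x^*,\gamma]$ satisfies $\operatorname{dist}(x,\Sigma(L_x))\le2\|x-x^*\|$ and the following holds. If $u\in\Sigma(L_x)$ and $\delta:=\|u-x\|\le2\operatorname{dist}(x,\Sigma(L_x))$, then*
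$$\operatorname{dist}(u,\Sigma(H_{x,u}))\le c\delta^2.\tag{6}$$
*If, in addition, $x^+\in\Sigma(H_{x,u})$ and $\|x^+-x\|\le2\delta$, then*
$$\operatorname{dist}(x^+,\Sigma(L_x))\le c\delta^2,\tag{7}$$
$$\operatorname{dist}(0,f(x^+)+F(x^+))+\operatorname{dist}(x^+,\Sigma(L_{x^+}))\le c\delta\big(\|x^+-u\|+\delta^{1+p}\big).\tag{8}$$

*Proof.* Apply Theorem 2.1 with $T=L_x$, $z=x^*$ and $y=L_x(x^*)-f(x^*)=O(\|x-x^*\|^2)$. This gives the first assertion for small $\gamma$. Hence $\delta\le4\gamma$, and after decreasing $\gamma$ the theorem applies to all models and points below.

At $z=u$ and at $z=x^+$, the difference $H_{x,u}(z)-L_x(z)$ is $O(\delta^2)$. This gives (6) and (7). Finally, Taylor's formula shows that
$$y:=f(x^+)-H_{x,u}(x^+)=\tfrac12f''(x)(x^+-u)(x^+-x)+O(\delta^{2+p}).$$
Since $y\in f(x^+)+F(x^+)=L_{x^+}(x^+)+F(x^+)$, we obtain (8). ∎

**Theorem 3.1.** *Let $x^*$ be a regular solution of (1). Consider one of the following cases:*

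*(a) the graph of $F$ is convex, $X$ satisfies (4), and the iterates are given by (3);*

*(b) $X$ is an arbitrary Banach space, and the iterates are chosen in any way satisfying (2) and (5).*

*Then there is $L>0$ such that, for each $x_0$ sufficiently close to $x^*$, the iteration is well defined and converges to a regular solution $\bar x$. The errors $e_k:=\|x_k-\bar x\|$ satisfy*
$$e_{k+1}\le Le_k\big(\|x_{k+1}-u_{k+1}\|+e_k^{1+p}\big).\tag{9}$$
*Moreover, $e_{k+1}\le Le_k^{2+\min\{p,1/q\}}$ in case (a), and $e_{k+1}\le Le_k^{2+p}$ in case (b).*

*Proof.* Put $\delta_k:=\|u_{k+1}-x_k\|$. Suppose that $x_k\in\mathbb B[x^*,\gamma]$ and $\delta_k\le\min\{1,1/(64c)\}$. By Lemma 3.1 both subproblems are solvable, and
$$\big|\,\|x_{k+1}-x_k\|-\delta_k\big|\le2c\delta_k^2\le\delta_k/4.$$
In case (b) this follows from (6). In case (a) the upper bound follows from (6), and the lower bound from (7).

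Now (8) gives $\delta_{k+1}\le8c\delta_k^2\le\delta_k/8$. For $x_0$ close to $x^*$, induction therefore keeps the sequence in $\mathbb B[x^*,\gamma]$. It converges to a point $\bar x$ near $x^*$. By (8) and the closedness of the graph, $\bar x$ solves (1), and it is regular by Theorem 2.1.

Summing the steps gives $e_k\le2\delta_k$. Also $e_k\ge\frac34\delta_k-2\delta_{k+1}\ge\frac12\delta_k$. Thus
$$\tfrac12\delta_k\le e_k\le2\delta_k,\tag{10}$$
and (9) follows from (8). In case (b) we have $\|x_{k+1}-u_{k+1}\|\le2c\delta_k^2$, which completes the proof.

In case (a), assume $\delta_k>0$; otherwise the sequence is stationary. By (7) there is $v\in\Sigma(L_{x_k})$ with $\|v-x_{k+1}\|\le c\delta_k^2$. Both $v$ and $u_{k+1}$ lie within $R:=\delta_k+3c\delta_k^2$ of $x_k$. Their midpoint belongs to the convex set $\Sigma(L_{x_k})$, so its distance from $x_k$ is at least $\delta_k$. By (4),
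$$c_X\big(\|v-u_{k+1}\|/R\big)^q\le1-\delta_k/R\le3c\delta_k.$$
Hence $\|x_{k+1}-u_{k+1}\|=O(\delta_k^{1+1/q})$. We conclude by (9) and (10). ∎

## 4 Exact order for conic inclusions

In this section $p=1$, $K\subset\mathbb R^m$ is a closed convex cone, $F\equiv-K$, and all norms are Euclidean. A sequence is *admissible for $K$* if it is generated by (3) for some $n$ and some $f:\mathbb R^n\to\mathbb R^m$, and converges to a regular solution $\bar x$. Theorem 3.1, with $x^*=\bar x$, applies to a tail of such a sequence. Hence
$$e_{k+1}=O(e_k^{5/2})\quad\text{for every admissible sequence}.\tag{11}$$

We denote by $\mathcal Q^m:=\{(t,y)\in\mathbb R\times\mathbb R^{m-1}:t\ge\|y\|\}$ the second-order cone, and by $\mathbb S^j_+$ the cone of positive semidefinite $j\times j$ matrices. The first two lemmas will sharpen (11) for particular cones. The third constructs slow sequences.

**Lemma 4.1.** *Let $(x_k)$ be admissible with limit $\bar x$, and let $P(x,w)$ be the projection of $x$ onto $\{z:L_{\bar x}(z)+w\in K\}$. There are $w_k,w_k'=O(e_k^2)$ such that*
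$$e_{k+1}=O\big(e_k\|P(x_k,w_k)-P(x_k,w_k')\|+e_k^3\big).$$

*Proof.* Put $A:=f'(\bar x)$, and let $(T,z)$ be either $(L_{x_k},u_{k+1})$ or $(H_{x_k,u_{k+1}},x_{k+1})$. By (10),
$$T'-A=O(e_k),\qquad z-\bar x=O(e_k),\qquad T(\bar x)-f(\bar x)=O(e_k^2).$$
Therefore $w:=T(z)-L_{\bar x}(z)=O(e_k^2)$. Lemma 2.1 gives a multiplier $\lambda=O(e_k)$ in $N_K(L_{\bar x}(z)+w)$. It follows that $z=P(z+A^\top\lambda,w)$, where
$$z+A^\top\lambda=x_k+(A-T')^\top\lambda=x_k+O(e_k^2).$$
Projections are nonexpansive, so $z=P(x_k,w)+O(e_k^2)$. Now use (9). ∎

**Lemma 4.2.** *Let $A:\mathbb R^n\to\mathbb R^m$ be linear with $A\mathbb R^n-\mathcal Q^m=\mathbb R^m$. Let $P(x,w)$ be the projection of $x$ onto $\{z:Az+w\in\mathcal Q^m\}$. There is $C>0$ such that, for all $x$ and $w$,*
$$\|P(x,w)-P(x,0)\|\le C\big(\|w\|+\|x\|^{1/3}\|w\|^{2/3}\big).$$

*Proof.* Below, $C$ denotes constants depending only on $A$. The range of $A$ meets the interior of $\mathcal Q^m$, on which the linear automorphisms of the cone act transitively. We may thus assume that $Ah=(1,0)$ for some $h$. The range is then $\mathbb R\times V$ for a subspace $V$, and we write $Az=(t(z),y(z))$.

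Decompose $w=Aa+(0,w^\perp)$, with $w^\perp\perp V$ and $\|a\|\le C\|w\|$. Put $\sigma:=\|w^\perp\|$. The set in question is $S_\sigma-a$, where
$$S_\sigma:=\big\{z:t(z)\ge(\|y(z)\|^2+\sigma^2)^{1/2}\big\}\subset S_0.$$
Translation by $a$ moves the projection by at most $2\|a\|$. It remains to compare the projections $z$ and $z_0$ of $x$ onto $S_\sigma$ and $S_0$.

Suppose that $D:=\|z-z_0\|>0$. Then $\sigma>0$ and the constraint is active at $z$. Write $Az=(t,y)$ and $Az_0=(t_0,y_0)$, so that $t^2=\|y\|^2+\sigma^2$ and $\|y_0\|\le t_0$. There is $\lambda\ge0$ such that
$$\langle x-z,v\rangle=\lambda\big(\langle y,y(v)\rangle/t-t(v)\big)\quad\text{for all }v.$$
Taking $v=h$ and using $\sigma h\in S_\sigma$, we get $\lambda\le C(\|x\|+\sigma)$. Since $\langle x-z_0,z-z_0\rangle\le0$ and $1-\|y\|/t\ge\sigma^2/(2t^2)$,
$$D^2\le\langle x-z,z_0-z\rangle=\lambda\Big(\frac{\sigma^2}{t}+\frac{\langle y,y_0\rangle}{t}-t_0\Big)\le\frac{\lambda\sigma^2}{t}\Big(1-\frac{t_0}{2t}\Big).$$
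In particular, $t_0<2t$. Both sets are invariant under translations from $\ker A$, so $z-z_0\perp\ker A$. Hence $D\le C\|Az-Az_0\|\le Ct$. Multiplying the two estimates gives $D^3\le C(\|x\|+\sigma)\sigma^2$, as required. ∎

In the next lemma, the subscripts $1$ and $n$ denote the first and last coordinates of a vector.

**Lemma 4.3.** *Let $n\ge2$, $w\in\mathbb R^m$, and let $A:\mathbb R^n\to\mathbb R^m$ be linear with $A\mathbb R^n-K=\mathbb R^m$. Suppose that $\Gamma:=A^{-1}K$ is pointed and that $\theta_0:=(0,\dots,0,-1)\in\Gamma^\circ$. For small $\varepsilon>0$, let $\theta_\varepsilon$ be a vector with last coordinate $-1$, let $\pi_\varepsilon$ be its projection onto $\{z:Az+\varepsilon w\in K\}$, and put $a_\varepsilon:=(\pi_\varepsilon)_1$. Assume that, as $\varepsilon\downarrow0$,*

*(i) $\theta_\varepsilon-\frac14\theta_0\in\Gamma^\circ$ and $\theta_\varepsilon-\theta_0=O(\varepsilon^{1/4})$;*

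*(ii) $a_\varepsilon/\varepsilon\to+\infty$ and $\pi_\varepsilon=O(a_\varepsilon)$.*

*Then there are an admissible sequence for $K$ and numbers $\varepsilon_k\downarrow0$ such that $e_k\sim\varepsilon_k$ and $e_{k+1}\sim\varepsilon_k^2a_{\varepsilon_k}$.*

*Proof.* Define
$$B(z,z'):=-z_nz_n'w-(z_1z_n'+z_nz_1')A\theta_0,\qquad f_0(z):=Az+B(z,z).$$
The origin is a regular solution for $f_0$. Take $\kappa$ from Remark 2.1, and put $\beta:=\|B\|+1$ and $\Lambda:=\kappa\beta+1$. As $\Gamma$ is pointed, there is $\nu$ with $\langle\nu,z\rangle\le-\|z\|$ on $\Gamma$. Set
$$\eta_\varepsilon:=\theta_\varepsilon+\Lambda\varepsilon\nu,\qquad x(\varepsilon):=\varepsilon\eta_\varepsilon.$$
We will modify $f_0$ so that the iterates stay on the curve $x(\cdot)$. In the first two steps $\varepsilon$ is small, $x=x(\varepsilon)$ and $\eta=\eta_\varepsilon$.

*Step 1: the predictor.* The predictor for $f_0$ at $x$ is $u=\varepsilon\zeta$, where $\zeta$ is the projection of $\eta$ onto $T^{-1}(K)$ and
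$$T(z):=Az+2\varepsilon B(\eta,z)-\varepsilon B(\eta,\eta).$$
Since $T(0)=O(\varepsilon)$, this set contains a point of norm $O(\varepsilon)$. Hence $\zeta$ is bounded and $\|\zeta\|^2-2\langle\eta,\zeta\rangle\le O(\varepsilon)$.

Moreover, $A\zeta$ lies within $O(\varepsilon)$ of $K$, so $\operatorname{dist}(\zeta,\Gamma)=O(\varepsilon)$. From $\theta_0\in\Gamma^\circ$ and (i) we get
$$\zeta_n\ge-O(\varepsilon),\qquad\langle\eta,\zeta\rangle\le-\tfrac14\zeta_n+O(\varepsilon).$$
Thus $\|\zeta\|^2+\frac12\zeta_n\le O(\varepsilon)$, and
$$\zeta=O(\varepsilon^{1/2}),\qquad\zeta_n=O(\varepsilon).\tag{12}$$

Since $\eta_n=-1+O(\varepsilon)$, we can write $T(\zeta)=A(\zeta+b)+\varepsilon w+\rho$, with
$$b:=2\varepsilon\eta_1\eta_n\theta_0=O(\varepsilon),\qquad\rho=O(\varepsilon^2+\varepsilon\|\zeta\|).$$
Lemma 2.1 gives bounded multipliers $\lambda\in N_K(T(\zeta))$ and $\mu\in N_K(A\pi_\varepsilon+\varepsilon w)$ for the two projections. They satisfy $A^\top(\lambda-\mu)=\pi_\varepsilon-\zeta+O(\varepsilon)$. By the monotonicity of $N_K$,
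$$0\le\langle\lambda-\mu,A(\zeta-\pi_\varepsilon+b)+\rho\rangle\le-\|\zeta-\pi_\varepsilon\|^2+O\big(\varepsilon\|\zeta-\pi_\varepsilon\|+\varepsilon^2+\varepsilon\|\zeta\|\big).$$
By (ii), it follows that $\|\zeta-\pi_\varepsilon\|^2=O(\varepsilon^2+\varepsilon\|\pi_\varepsilon\|)=o(a_\varepsilon^2)$. Therefore $\zeta_1\sim a_\varepsilon$.

*Step 2: the corrector.* Put $\varepsilon^+:=\varepsilon^2\zeta_1$ and $x^+:=x(\varepsilon^+)$. Then $0<\varepsilon^+=O(\varepsilon^{5/2})$, and (i) gives
$$x^+=\varepsilon^+\theta_0+O\big((\varepsilon^+)^{5/4}\big)=\varepsilon^+\theta_0+O(\varepsilon^3).$$
The Halley model of $f_0$ is
$$H^0(z)=Az+B(x+u,z)-B(u,x).$$
By (12) and $x_n=-\varepsilon+O(\varepsilon^2)$, we have $B(u,x)=\varepsilon^+A\theta_0+O(\varepsilon^3)$. Hence $H^0(x^+)=O(\varepsilon^3)$, and
$$v:=-\frac{H^0(x^+)}{(u-x)_n(x^+-x)_n}=O(\varepsilon).$$

Add the term $(z-x)_n^2v$ to $f_0(z)$. This leaves the value and the first derivative at $x$ unchanged, and hence also the predictor. The Halley model becomes
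$$H^0(z)+(u-x)_n(z-x)_nv=M(z-x^+),$$
where $M$ is linear and $\|M-A\|\le\|B\|\|x+u\|+O(\varepsilon^2)\le\beta\varepsilon$.

If $\|z\|=1$ and $Mz\in K$, then $\operatorname{dist}(z,\Gamma)\le\kappa\beta\varepsilon$. Since $\theta_\varepsilon\in\Gamma^\circ$ and $\|\theta_\varepsilon\|\to1$,
$$\varepsilon^{-1}\langle x-x^+,z\rangle=\langle\theta_\varepsilon,z\rangle+\Lambda\varepsilon\langle\nu,z\rangle+O(\varepsilon^{3/2})\le\big(\kappa\beta-\Lambda+o(1)\big)\varepsilon<0.$$
So $x^+$ is the projection of $x$ onto $x^++M^{-1}K$. In other words, $x^+$ is the least-norm corrector.

*Step 3: gluing.* Take a small $\varepsilon_0$ and put $\varepsilon_{k+1}:=\varepsilon_k^+$ and $x_k:=x(\varepsilon_k)$. Let $v_k$ be the vector $v$ from Step 2 for $\varepsilon=\varepsilon_k$. Choose a smooth function $\chi$, equal to $1$ near the origin and supported in $\mathbb B[0,1/4]$. Define
$$f(z):=f_0(z)+\sum_{k\ge0}\chi\Big(\frac{z-x_k}{\varepsilon_k}\Big)(z-x_k)_n^2\,v_k.$$
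The terms have disjoint supports, and the $j$-th derivative of the $k$-th term is $O(\varepsilon_k^{3-j})$ for $j\le3$. Thus $f''$ exists and is Lipschitz continuous, $f(0)=0$ and $f'(0)=A$. So the origin is a regular solution. By Steps 1 and 2, the method (3) generates $(x_k)$. Finally, $\|x_k\|\sim\varepsilon_k$ and $\varepsilon_{k+1}\sim\varepsilon_k^2a_{\varepsilon_k}$. ∎

We can now prove the main result.

**Theorem 4.1.** *Let $K$ be a finite-dimensional closed convex cone.*

*(i) If $K$ is polyhedral, every admissible sequence satisfies $e_{k+1}=O(e_k^3)$. If it is not, some admissible sequence satisfies $e_{k+1}/e_k^3\to\infty$.*

*(ii) If $K=\mathcal Q^m$ with $m\ge3$, every admissible sequence satisfies $e_{k+1}=O(e_k^{8/3})$, and some admissible sequence satisfies $e_{k+1}\sim2^{-1/3}e_k^{8/3}$.*

*(iii) If $K=\mathbb S^j_+$ with $j\ge3$, or $K=\mathcal Q^3\times\mathbb R_+$, every admissible sequence satisfies $e_{k+1}=O(e_k^{5/2})$, and some admissible sequence satisfies $e_{k+1}\sim\frac14e_k^{5/2}$.*

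*Proof.* (i) The projection onto a polyhedron is jointly Lipschitz continuous in the point and the right-hand side of the constraints, wherever the polyhedron is nonempty [16]. So for polyhedral $K$, Lemma 4.1 gives the cubic estimate.

Let $K$ be non-polyhedral. The part of $K$ orthogonal to its lineality space is a pointed non-polyhedral cone, and it has a compact base. By Theorem 2.2, this base has a planar section $\Delta$ that is not a polygon and passes through a relative interior point $v_2$. Note that $v_2$ lies in the relative interior of $K$.

The extreme points of $\Delta$ accumulate at some boundary point $v_1$, from at least one side. Let $v_3$ be the one-sided tangent direction of the boundary at $v_1$ on that side. Then $v_1,v_2,v_3$ are linearly independent, and
$$av_1+bv_2+cv_3\in K\iff b\ge g(a,c)$$
for a finite sublinear function $g$. The tangent line supports $\Delta$, so $g\ge0$. Tangency gives $g(1,c)=o(c)$ as $c\downarrow0$. The accumulation of extreme points gives $g(1,c)>0$ for $c>0$. Consequently, the convex function $\varphi(t):=g(t,1)$ tends to $0$ as $t\to+\infty$, is nonincreasing, and is positive.

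Identify $\mathbb R^n$ with $\mathbb R\times(\operatorname{span}K)^\perp\times\mathbb R$, and put
$$A(z_1,z',z_n):=z_1v_1+z'+z_nv_2,\qquad w:=v_3,\qquad\theta_\varepsilon:=\theta_0.$$
Since $\mathbb Rv_2-K=\operatorname{span}K$, we have $A\mathbb R^n-K=\mathbb R^m$. The cone $\Gamma=\{z:z'=0,\ z_n\ge g(z_1,0)\}$ is pointed, and $\theta_0\in\Gamma^\circ$. Furthermore, $\pi_\varepsilon=\varepsilon(t_\varepsilon,0,\varphi(t_\varepsilon))$, where $t_\varepsilon$ minimizes
$$2\varphi(t)+\varepsilon\big(t^2+\varphi(t)^2\big).\tag{13}$$
The minimum value tends to $0$ with $\varepsilon$. Hence $\varphi(t_\varepsilon)\to0$ and $t_\varepsilon\to+\infty$. Lemma 4.3 applies with $a_\varepsilon=\varepsilon t_\varepsilon$, and it yields $e_{k+1}/e_k^3\to\infty$.

(ii) If $f(\bar x)=0$, translate $\bar x$ to the origin. Lemma 4.2 bounds the difference of projections in Lemma 4.1 by $O(e_k^{5/3})$, and so $e_{k+1}=O(e_k^{8/3})$.

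If $f(\bar x)\ne0$, then $P$ is Lipschitz continuous near $(\bar x,0)$, and the convergence is cubic. This is clear when $f(\bar x)$ is an interior point. At a nonzero boundary point, the cone is locally given by the smooth inequality $\|y\|-t\le0$. By Robinson's condition, the resulting constraint in the projection problem has a nonzero gradient. At $(\bar x,0)$ its multiplier vanishes, and the Hessian of the Lagrangian is the identity. Linear independence and the strong second-order sufficient condition therefore hold, and they imply Lipschitz dependence of the solution on the parameters [14].

For sharpness, use the construction from (i) with
$$v_1=(1,1,0,\dots,0),\qquad v_2=(1,0,\dots,0),\qquad v_3=(0,0,1,0,\dots,0).$$
Here $\varphi(t)=\sqrt{1+t^2}-t$, so $\varphi'(t)\sim-1/(2t^2)$. The optimality condition for (13) is $\varepsilon t+\varphi'(t)(1+\varepsilon\varphi(t))=0$. It gives $t_\varepsilon^3\sim1/(2\varepsilon)$, that is, $a_\varepsilon\sim2^{-1/3}\varepsilon^{2/3}$. Now apply Lemma 4.3.

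(iii) The upper bound is (11). For $K=\mathbb S^j_+$, take $n=3$ and
$$Az:=\begin{pmatrix}z_1&z_2\\z_2&z_3\end{pmatrix}\oplus z_3I_{j-2},\qquad w:=0_{2\times2}\oplus(-I_{j-2}).$$
For $K=\mathcal Q^3\times\mathbb R_+$, take $Az:=(z_1+z_3,z_1-z_3,2z_2,z_3)$ and $w:=(0,0,0,-1)$. In both cases $A(1,0,1)$ is interior to $K$, and
$$\Gamma=\{z:z_1,z_3\ge0,\ z_2^2\le z_1z_3\},\qquad\Gamma^\circ=\{z:z_1,z_3\le0,\ z_2^2\le4z_1z_3\}.$$
Also, $Az+\varepsilon w\in K$ if and only if $z\in\Gamma$ and $z_3\ge\varepsilon$. With $\tau:=\varepsilon^{1/4}$, put
$$\theta_\varepsilon:=\big(-\tfrac74\tau^2,\ 2\tau+\tfrac12\tau^3,\ -1\big),\qquad\pi:=\big(\tfrac14\tau^2,\ \tfrac12\tau^3,\ \tau^4\big).$$
The point $\pi$ lies in $\Gamma$ and has last coordinate $\varepsilon$. Moreover,
$$\theta_\varepsilon-\pi=\big(-2\tau^2,\,2\tau,\,-\tfrac12\big)+\big(\tfrac12+\tau^4\big)\theta_0.$$
The first summand belongs to $\Gamma^\circ$ and is orthogonal to $\pi$. The second is normal to $\{z_3\ge\varepsilon\}$ at $\pi$. Hence $\pi_\varepsilon=\pi$ and $a_\varepsilon=\frac14\varepsilon^{1/2}$.

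Finally, $\theta_\varepsilon-\frac14\theta_0\in\Gamma^\circ$ because $(2\tau+\frac12\tau^3)^2\le\frac{21}4\tau^2$ for small $\tau$. All assumptions of Lemma 4.3 hold, and it completes the proof. ∎

## 5 A polynomial example

The mappings built in Lemma 4.3 have a Lipschitz continuous second derivative, but they are not analytic, and the starting points are specially chosen. The next result shows that order is also lost for polynomial data and on open sets of starting points.

**Proposition 5.1.** *Let $q\ge2$, $s\in(q-1,q)$ and $\alpha:=(q-s)/(q-1)$. Equip $X=\mathbb R^2$ with the $\ell_q$-norm, and put*
$$f(\xi,\eta):=(\xi,\ \eta+2\xi\eta,\ -\eta^2),\qquad K:=\{(a,b,c):a,b\ge0,\ c\le a^\alpha b^{1-\alpha}\}.$$
*The origin is a regular solution of $f(x)\in K$. There are $\varepsilon_0>0$ and an open set $U\supset\{0\}\times(-\varepsilon_0,0)$ such that, for each $x_0\in U$, the method (3) converges to the origin and*
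$$e_{k+1}\asymp e_k^{2+1/s}.$$

*Proof.* Regularity holds because $f'(0)(1,1)=(1,1,0)$ is interior to $K$. Put $\sigma:=1+1/s$ and $\tau:=1+q/s$. Then
$$\alpha\sigma+(1-\alpha)\tau=2,\qquad q\sigma=q-1+\tau,\qquad2<\tau<1+\sigma.$$

Let $x=(0,-\varepsilon)$ with $\varepsilon>0$ small. We have
$$L_x(\xi,\eta)=(\xi,\ \eta-2\varepsilon\xi,\ \varepsilon^2+2\varepsilon\eta).$$
Every feasible point of the predictor problem satisfies $\xi,\eta\ge0$ and $\xi^\alpha\eta^{1-\alpha}\ge\varepsilon^2$. At such a point,
$$\|(\xi,\eta)-x\|^q-\varepsilon^q\ge\xi^q+q\varepsilon^{q-1}\eta.$$
The point $(2\varepsilon^\sigma,2\varepsilon^\tau)$ is strictly feasible, and there the left-hand side is $O(\varepsilon^{q\sigma})$. Hence the predictor $u=(\xi_u,\eta_u)$ satisfies $\xi_u=O(\varepsilon^\sigma)$ and $\eta_u=O(\varepsilon^\tau)$. Together with $\xi_u^\alpha\eta_u^{1-\alpha}\ge\varepsilon^2$, this gives $\xi_u\asymp\varepsilon^\sigma$.

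The Halley model is
$$H_{x,u}(\xi,\eta)=\big(\xi,\ \ (1+\xi_u)\eta-(\varepsilon-\eta_u)\xi+\varepsilon\xi_u,\ \ (\varepsilon-\eta_u)\eta-\varepsilon\eta_u\big).$$
Nonnegativity of its first two components defines a wedge with vertex $(0,-\varepsilon^+)$, where
$$\varepsilon^+:=\frac{\varepsilon\xi_u}{1+\xi_u}\asymp\varepsilon^{2+1/s}.$$
The wedge lies in $\{\eta\ge-\varepsilon^+\}$, so its vertex is its nearest point to $x$. The third component is negative at the vertex, which is therefore the corrector. This proves the claim on the segment $\{0\}\times(-\varepsilon_0,0)$.

At the vertex, the gradient of $\|\cdot-x\|^q$ is a positive multiple of $(0,1)$. It is thus a combination, with strictly positive coefficients, of the gradients $(1,0)$ and $(\eta_u-\varepsilon,1+\xi_u)$ of the two wedge constraints.

The predictor depends continuously on $x$, because its problem is convex, is strictly feasible and has a unique solution. So the positivity of these coefficients and the negativity of the third component persist for nearby $x$. The corrector is then still the vertex of the perturbed wedge. This vertex lies on the axis $\xi=0$, since the first component of the model is always $\xi$. Hence one iteration maps a neighborhood of the segment into the segment. ∎

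Letting $s\uparrow q$ shows that the exponent $2+1/q$ in Theorem 3.1 cannot be increased for any $q\ge2$, even for a quadratic mapping of the plane. For $q=2$, the order $2+1/s$ takes every value in $(5/2,3)$. On the same problems, the rule (5) converges cubically.

## 6 Conclusion

The shortest step preserves the order of Newton's method for convex inclusions, but it does not preserve the order of the Josephy–Halley method. The best general exponent is $2+1/q$ under a modulus of convexity of power type $q$ (Theorem 3.1 and Proposition 5.1). In Euclidean spaces, guaranteed cubic convergence characterizes polyhedral cones, while the second-order and semidefinite cones have the exact worst-case orders $8/3$ and $5/2$ (Theorem 4.1). An implementation for a non-polyhedral cone should therefore project the predictor, rather than the current iterate, onto the corrector set. We have not determined whether the slow sequences of Theorem 4.1 can always be produced by polynomial mappings.
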